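\documentclass[prx,twocolumn,superscriptaddress,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}

\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\ra}{\mathord{\triangleright}}
\newcommand{\la}{\mathord{\triangleleft}}

\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}

\begin{document}

\title{Undecidability of the Markov length and entropic Markov order\\ of correlated quantum sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How much of its past must be kept in order to continue a quantum process? We consider stationary sequences of quantum outputs produced by finite-memory generators with rational parameters, and measure their dependence on the remote past by the conditional mutual information across $L$ unmeasured outputs. We prove that no algorithm decides whether this quantity decays exponentially, that is, whether the Markov length is finite. This holds at fixed memory and output dimensions, for generators that amount to a translation-invariant circuit of two layers of channels, and under the promise that the decay is either exponential or of order $L^{-2}$. When the dimensions are part of the input, we further prove that no algorithm decides whether the quantity vanishes at some finite $L$, or whether the block states are Gibbs states of bounded range, even for separable sequences of full rank. Neither memory scale admits a computable bound when it is finite. In contrast, both scales are easily classified for primitive generators that discard nothing, and exact vanishing is decidable for classical outputs. These results give a mixed-state counterpart to the undecidability of the spectral gap, in one-dimensional states with no correlations beyond nearest neighbours.
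\end{abstract}
\maketitle

\section{Introduction}

One expects a small machine to forget quickly, or at least that an inspection of the machine would reveal whether it does. Is this so? Here we put the question to sources of quantum states: Given the complete specification of a finite-memory generator, can we work out how many of its recent outputs are needed to screen the future from the remote past?

Classically, this is a basic task of computational mechanics~\cite{crutchfield1989,crutchfield2003}, and it is well understood. An observer of a finite $\varepsilon$-machine synchronises to it exponentially fast, and finite-window estimates of the entropy rate converge accordingly~\cite{travers2011}. Whether a finite window suffices exactly, so that the process has finite Markov order, can be computed from any finite model~\cite{holland1968,james2014}.

Elliott has recently extended computational mechanics to \emph{quantum space series}, the stationary sequences of quantum outputs emitted by a generator with memory~\cite{elliott2026}. He showed that a memoryful series with a finite, primitive causal model can be generated without discarding any `junk' to an environment. Its entropy rate then vanishes, and its memory cost and excess entropy can be read from a matrix product state. He also showed that the Markov order of such a series is infinite, if screening is demanded for every sharp measurement of the window (see also Ref.~\cite{taranto2019}). This leaves the generators that do discard junk, as every finite source of positive entropy rate must, and the observer who keeps the window unmeasured.

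For this observer the relevant quantity is the conditional mutual information, which governs how well the future can be regenerated from the window~\cite{hayden2004,fawzi2015}. Its decay length, the Markov length, has become central to many-body physics, where its finiteness plays the role for mixed states that a spectral gap plays for ground states~\cite{sang2025,sang2025b}. Chen, Kato, and Brand\~ao asked when sequentially-generated mixed states have local parent Hamiltonians, conjectured that their Markov length is generically finite, and proved sufficient conditions for this~\cite{chen2020}; further results of this kind are in Refs.~\cite{svetlichnyy2022,hirche2026}. Finiteness is not automatic: Newsom and Levin~\cite{newsom2026}, and Negari, Zou, and Hsieh~\cite{negari2026}, found that weak local noise can make the Markov length infinite. What has been missing is a criterion that tells the two behaviours apart.

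Such criteria do not always exist. The spectral gap is undecidable~\cite{cubitt2015,bausch2020}, as are fast mixing of open systems~\cite{dunnweber2026}, the occurrence of measurement sequences~\cite{eisert2012}, and the positivity of matrix product operators~\cite{kliesch2014}. In those problems one has to find a ground state, follow a dynamics for an unbounded time, or check that an operator is a state at all. The states we consider are valid by construction, and are prepared in two steps.

Our central result is that there is nevertheless no algorithm that decides whether the Markov length of a finite-memory generator is finite. This remains so at fixed memory and output dimensions, for generators whose memory is overwritten at every timestep. Our second result is that, with the dimensions part of the input, there is also no algorithm that decides whether the conditional mutual information vanishes exactly beyond some window length. The same construction shows that the existence of an exact parent Hamiltonian of finite range is undecidable.

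We recall the classical and quantum settings in Sec.~\ref{sec:framework}. In Sec.~\ref{sec:forgetting} we introduce our generators, dispose of the decidable cases, and state the two theorems. Section~\ref{sec:examples} gives examples, and Sec.~\ref{sec:discussion} discusses limitations and open questions. The theorems are proved in the Appendices.

\section{Framework}
\label{sec:framework}

A stationary classical process has Markov order at most $L$ if its past and future are independent given any word of $L$ intervening symbols. Equivalently, the mutual information between past and future, conditioned on these symbols, is zero. The second formulation does not refer to observed values, and so it carries over to quantum outputs.

A quantum space series~\cite{elliott2026} is a translation-invariant state of an infinite chain of finite-dimensional systems. We write $\rho_{0:n}$ for the state of outputs $0,\ldots,n-1$, and $S_n$ for its von Neumann entropy, with all logarithms natural. A generator consists of a memory of finite dimension $D$ and a channel that, at each timestep, takes the memory to an output and an updated memory. Ignoring the output leaves a channel $\Phi$ on the memory, which starts in a fixed point $\sigma_\pi$. The resulting series is a finitely-correlated state~\cite{fannes1992}. The generator is primitive if $\sigma_\pi$ has full rank and attracts every initial state, and junk-free if its channel is an isometry.

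The myopic entropy rates $h_q^L:=S_{L+1}-S_L$ decrease to the entropy rate $h_q$. The excess entropy $E_q:=\lim_{L\to\infty}(S_L-Lh_q)$ is the past-future mutual information, and is at most $2\ln D$~\cite{elliott2026}.

Let $\sW$ be the window of outputs $0,\ldots,L-1$, and let $\sP$ and $\sF$ be the $m$ outputs before and after it. By strong subadditivity, $I(\sP;\sF|\sW)=2S_{L+m}-S_L-S_{L+2m}$ is non-negative and non-decreasing in $m$. Its limit is
\begin{equation}
\label{eq:IL}
I_L:=\lim_{m\to\infty}I(\sP;\sF|\sW)=E_q-(S_L-Lh_q).
\end{equation}
Thus, $I_L$ is the part of the excess entropy that a window of length $L$ fails to capture.

\section{Forgetting in Quantum Space Series}
\label{sec:forgetting}

\subsection{Formalism}

Exact and approximate screening lead to two different memory scales.

\begin{Def}
The entropic Markov order $R_q$ of a quantum space series is the least $L$ with $I_L=0$, and is infinite if there is none. The Markov length $\xi$ is given by $1/\xi:=\liminf_{L\to\infty}(-\ln I_L)/L$.
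\end{Def}

The order $R_q$ differs from the measurement-based orders of Refs.~\cite{elliott2026,taranto2019}. It is closely related to the following property.

\begin{Def}
A series with full-rank block states has a finite-range parent Hamiltonian if there is an $r$ such that, for every $n$, $-\ln\rho_{0:n}$ is a sum of operators that each act on at most $r$ consecutive outputs.
\end{Def}

We will only need generators of a very simple form.

\begin{Def}
A pair generator is specified by a bipartite state $\omega$ and a channel $\mathcal{N}$. At each timestep a fresh copy of $\omega$ is prepared, $\mathcal{N}$ maps the memory and the first half of this copy to the output, and the second half becomes the new memory. The generator is rational if $\omega$ and the Choi matrix of $\mathcal{N}$ have rational entries.
\end{Def}

Seen spatially, this is a circuit of two layers. The first places $\omega$ on every bond of the chain, and the second applies $\mathcal{N}$ at every site. The memory channel $\Phi$ is constant, so the generator is primitive on the support of its steady state. If any one output is traced out, everything before it is in an exact product with everything after it. These are the generators of zero correlation length in Ref.~\cite{chen2020}. In our decision problems, the input is the list of rational entries.

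\subsection{Decidable Cases}

Two restrictions make the memory scales easy to classify. Both observations are essentially known~\cite{svetlichnyy2022,holland1968}, and we include them to mark out where the difficulty must lie.

\begin{prop}
\label{prop:pure}
For a primitive junk-free generator, $\xi$ is finite, and $R_q$ is either infinite or less than $D^2$.
\end{prop}
\begin{proof}
Purify $\sigma_\pi$ with a reference $\mathsf{R}$, and let $\mathsf{M}$ be the memory after $L$ timesteps. Then $S_L=S(\mathsf{RM})$, and by primitivity the state of $\mathsf{RM}$ approaches a product exponentially fast. Hence $h_q=0$, $E_q=2S(\sigma_\pi)$, and $I_L=I(\mathsf{R};\mathsf{M})$ decays exponentially. It vanishes exactly when $\Phi^L$ annihilates the $(D^2-1)$-dimensional space of traceless operators. If this ever happens, it does so by $L=D^2-1$.
\end{proof}

\begin{prop}
\label{prop:classical}
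If the block states are diagonal in a fixed product basis, then $R_q$ is either infinite or at most $D^2(D^2-1)/2$.
\end{prop}
\begin{proof}
Write the probability of a word $w$ as $P(w)=a^TT_wb$, where $T_w$ is a product of one matrix per symbol, and the matrices have the least possible size $r\leq D^2$. We have $I_L=0$ exactly when the matrix $[P(uwv)]_{u,v}$ has rank at most one for each $w$ of length $L$. By minimality this rank is that of $T_w$, so the condition is that the exterior squares $\wedge^2T_w$ all vanish. The span of their ranges shrinks as $L$ grows, and remains fixed once it fails to shrink. It therefore reaches zero by $L=r(r-1)/2$, or never.
\end{proof}

In both cases, linear algebra decides whether $R_q$ is finite. Proposition~\ref{prop:pure} covers the memoryful causal processes of Ref.~\cite{elliott2026}.

\subsection{Markov Length}

An instance of the Post correspondence problem~\cite{post1946} is a list of pairs $(g_x,g'_x)$ of words in the digits $1$ and $2$. A solution of length $n\geq1$ is a sequence $x_1,\ldots,x_n$ for which the concatenations $g_{x_1}\cdots g_{x_n}$ and $g'_{x_1}\cdots g'_{x_n}$ agree. Neary proved that no algorithm decides whether an instance with five pairs has a solution~\cite{neary2015}.

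\begin{restatable}{thm}{thmlength}
\label{thm:length}
There are absolute constants $c,C>0$ and an algorithm with the following property. Given a Post instance with five pairs and a rational $s\in(0,1/12]$, it returns a rational pair generator with memory dimension $384$ and output dimension $2304$, such that:

(a) If the instance has no solution, then for all $L\geq1$,
\begin{equation}
\label{eq:power}
cs/L^2\leq I_L\leq C/L^2.
\end{equation}

(b) If the shortest solution has length $n$, then $8^n/2\leq\xi\leq\xi_0$, where $\xi_0$ is finite and independent of $s$. Moreover, the bounds in (a) still hold for $1\leq L<8^n/4$.
\end{restatable}

The proof is in Appendix~\ref{app:length}. Informally, the generator emits a random classical text together with a dilute gas of fermions. The part of $I_L$ that can decay slowly is controlled by a chain of resistors laid out along the text. Each word of the text contributes one resistor, whose conductance vanishes precisely when the word is a solution. If there is no solution the wire is unbroken, and its long-wavelength modes give a power law. If there is one, it appears in the text with some small positive density, and the wire is broken into finite pieces.

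\begin{Cor}
No algorithm decides whether a rational pair generator of these dimensions has finite Markov length. Among those that do, $\xi$ is not bounded by any computable function of the generator.
\end{Cor}
\begin{proof}
The first statement follows from Theorem~\ref{thm:length} and Neary's theorem. A computable bound on $\xi$ would bound the length of the shortest solution, and an exhaustive search would then decide the instance.
\end{proof}

The parameter $s$ sets the fermion density. At $s=0$ the construction gives a classical first-order Markov chain, and $\omega$ differs from its $s=0$ value by $O(s)$. In case (b) the Markov length stays bounded as this perturbation is turned on, while in case (a) it diverges at once. It is therefore undecidable whether a given weak perturbation causes an instability of the kind found in Refs.~\cite{newsom2026,negari2026}. The theorem also bears on the estimation of entropy rates from finite blocks.

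\begin{Cor}
No algorithm decides whether the myopic entropy rates of a rational pair generator converge exponentially, even given the promise that otherwise $h_q^L-h_q=\Theta(L^{-3})$.
\end{Cor}
\begin{proof}
By Eq.~\eqref{eq:IL}, $h_q^L-h_q=I_L-I_{L+1}$, which is exponentially small in case (b). Since these differences are non-increasing, for integers $L,k\geq2$ we have
\begin{equation}
\frac{I_L-I_{kL}}{kL}\leq h_q^L-h_q\leq\frac{2I_{\lfloor L/2\rfloor}}{L}.
\end{equation}
In case (a) both sides are of order $L^{-3}$ once we fix $k^2\geq2C/(cs)$.
\end{proof}

\subsection{Markov Order}

Exact screening calls for a different construction, since it must hold in every branch of the state, however unlikely. We use deterministic Turing machines that, at each step, either halt or rewrite the scanned cell and move the head one cell left or right. A configuration consists of a state, a head position, and arbitrary contents of the infinite tape.

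\begin{Def}
A walk of a Turing machine is a finite sequence of its steps, starting from any configuration, in which each step may be taken forwards or backwards. The span $N$ of the machine is the supremum, over all walks, of the number of cells visited by the head.
\end{Def}

\begin{restatable}{thm}{thmorder}
\label{thm:order}
There is an algorithm that, given a Turing machine, returns a rational pair generator whose block states are fully separable and of full rank, and for which $I_L\leq2^{-L}$ and
\begin{equation}
R_q=N-1,
\end{equation}
where $N\leq\infty$ is the span of the machine. The series has a finite-range parent Hamiltonian if and only if $N$ is finite. The dimensions of the generator depend on the machine.
\end{restatable}

The proof is in Appendix~\ref{app:order}. Each pair $\omega$ holds only a single step of the machine. Taking the logarithm of a block state strings these steps together into walks of every length, and screening fails exactly when some walk crosses the window.

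\begin{Cor}
No algorithm decides whether a rational pair generator has finite entropic Markov order, or whether its series has a finite-range parent Hamiltonian, even if its block states are promised to be separable and of full rank. When $R_q$ is finite, it is not bounded by any computable function of the generator.
\end{Cor}
\begin{proof}
Hooper proved that no algorithm decides whether a Turing machine halts from every configuration~\cite{hooper1966}. We show that this could be decided if finiteness of $N$ could.

If the machine halts from every configuration, then by compactness it always does so within some fixed number $T$ of steps. Configurations joined by a walk lead to the same halting configuration, so their heads all lie within $T$ cells of one position. Hence $N=\infty$ implies that some configuration never halts. If instead $N$ is finite, we can find it, since whether a walk visits $k$ cells is a question about the finite graph of configurations on $k$ cells. Every run is then confined to $N$ cells, and we can check directly whether any run enters a cycle.

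A computable bound on the finite values of $R_q=N-1$ would reduce finiteness of $N$ to one such finite test.
\end{proof}

Since $\omega$ is separable here, these series can also be produced by a classical hidden Markov model that emits quantum states, as studied in Ref.~\cite{gier2025}. Comparing with Proposition~\ref{prop:classical}, we see that non-commuting outputs suffice for undecidability, with no need for entanglement.

\section{Examples}
\label{sec:examples}

\subsection{Changing one digit}

Take the Post pairs $(122,1)$, $(2,122)$, and $(1,22)$, and repeat the last to make five. The sequence $1,3,1,1,3,2,2$ is a solution. Counting each digit on both sides shows that any solution uses the three pairs in the ratio $3:2:2$, so this one is shortest. The construction of Appendix~\ref{app:length} has $\Lambda=65$ and $p=1/8450$, and Eq.~\eqref{eq:xilower} shows that the Markov length, while finite, exceeds $10^{27}$.

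Now replace $(1,22)$ by $(1,21)$. A solution would have to begin with the first pair. This leaves the digits $22$ to be matched, and none of the words $1$, $122$, and $21$ can do so. There is thus no solution, and $I_L$ is of order $L^{-2}$ forever. Both series obey Eq.~\eqref{eq:power} for all $L$ up to $10^{26}$, in the manner of a size-driven phase transition~\cite{bausch2018}.

\subsection{A drifting head}

Consider a machine with one tape symbol that moves right through states $q_1,\ldots,q_N$ and then halts. Its span is $N$, so Theorem~\ref{thm:order} gives a series with $R_q=N-1$, on outputs of dimension $N+2$. If instead the machine has one state and moves right forever, we obtain a separable qutrit series with finite Markov length and infinite entropic Markov order. In both series, outputs that are not adjacent are uncorrelated.

\section{Discussion}
\label{sec:discussion}

We have shown that the generator of a quantum space series does not, in any effective sense, tell us how the series forgets. Finiteness of the Markov length and of the entropic Markov order are both undecidable, already for circuits of two layers. No algorithmically checkable condition can therefore be necessary and sufficient for either. The results also clarify the role of the causality condition of Ref.~\cite{elliott2026}: By removing the junk, it selects a class in which both questions reduce to linear algebra.

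There are limits to what we have proved. The instances with infinite Markov length are finely tuned, as they must be, since resetting a generator at any positive rate restores exponential decay~\cite{chen2020}. Our results thus do not contradict the conjecture that generic generators have finite Markov length. The dimensions in Theorem~\ref{thm:length} are not optimised, and we do not know the status of qubit memories. Nor do we know whether the entropic Markov order remains undecidable at a fixed dimension.

A further question concerns the two extremes. Our constructions address the boundaries between exact, exponential, and algebraic forgetting one at a time. They leave open whether an algorithm could distinguish finite $R_q$ from infinite $\xi$, given the promise that one of the two holds. It would also be interesting to identify restrictions on the junk, or on the observer, under which a decidable theory extends to sources of positive entropy rate.

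\appendix

\section{Proof of Theorem~\ref{thm:length}}
\label{app:length}

We first recall the statement.
\thmlength*

Throughout, $C$ denotes absolute constants that may change from line to line.

\subsection{A random quadratic form}

We encode the instance in matrices, following Paterson~\cite{paterson1970}. Let $\val(g)$ be the value of a word $g$ in base $3$; this is injective on words in the digits $1$ and $2$. For $x=1,\ldots,5$, define an integer matrix $B_x$ on $\mathbb{R}^4$ by
\begin{equation}
B_x\begin{pmatrix}u_1\\u_2\\u_3\\u_4\end{pmatrix}
=\begin{pmatrix}3^{|g_x|}u_1+\val(g_x)u_3\\3^{|g'_x|}u_2+\val(g'_x)u_3\\u_3\\0\end{pmatrix}.
\end{equation}
Let $\Lambda\geq2$ be the least integer that is at least twice the Hilbert-Schmidt norm of every $B_x$. Put $A_x=B_x/\Lambda$, $\alpha=(0,0,1,1)/2$, and $\beta=(1,-1,0,1)/2$, so that $\|A_x\|\leq1/2$ and $|\alpha|,|\beta|\leq1$. For $w=w_1\cdots w_\ell$, let
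\begin{equation}
\gamma(w):=\beta\cdot A_{w_\ell}\cdots A_{w_1}\alpha.
\end{equation}
The empty word has $\gamma=1/4$. For any other word, $4\Lambda^\ell\gamma(w)$ is the difference between the values of the two concatenations. Thus $\gamma(w)=0$ if $w$ is a solution, and otherwise
\begin{equation}
\label{eq:gamma}
|\gamma(w)|\geq\Lambda^{-\ell}/4.
\end{equation}

Bond $j$ of the chain joins sites $j$ and $j+1$. Give the bonds independent labels $x_j\in\{0,\ldots,5\}$. Each \emph{letter} $1,\ldots,5$ has probability $p/5$, where $p:=1/(2\Lambda^2)\leq1/8$, and the \emph{space} $0$ has probability $1-p$. For $v=(\phi,u)$ and $v'=(\phi',u')$ in $\mathbb{R}\times\mathbb{R}^4$, define
\begin{align}
Q_x(v,v')&:=(\phi'-\phi)^2+|u'-A_xu|^2\quad(x\neq0),\nonumber\\
Q_0(v,v')&:=(\beta\cdot u)^2+|u'-(\phi'-\phi)\alpha|^2.
\end{align}
For a finitely-supported sequence $v=(v_j)$, put $Q(v):=\sum_jQ_{x_j}(v_j,v_{j+1})$. We identify quadratic forms with their symmetric matrices. Then $0\leq Q_x\leq3$ for all six labels, and $Q$ is block tridiagonal with $0\leq Q\leq6$.

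\subsection{The generator}

Each half of the pair on bond $j$ holds a classical copy of $x_j$, a classical copy of an independent uniform bit $k_{j+1}$, and five qubits. Its dimension is $6\cdot2\cdot32=384$. We regard the qubits as fermionic modes through the Jordan-Wigner transformation, writing $b_j$ for the five modes sent to site $j$ and $a_{j+1}$ for the five sent to site $j+1$. Given $x_j=x$, these ten modes are in the number-conserving Gaussian state with correlation matrix
\begin{equation}
K_x:=s\,\Theta^{-1}Q_x\Theta^{-1},\qquad\Theta:=\tfrac45\mathbb{I}_5\oplus\tfrac35\mathbb{I}_5.
\end{equation}
We have $0\leq K_x\leq25/36$. The density matrix is $\det(\mathbb{I}-K_x)$ times the direct sum of the exterior powers of $K_x(\mathbb{I}-K_x)^{-1}$, and so is rational. This defines $\omega$.

At site $j$, the channel $\mathcal{N}$ first rotates the modes $(a_j,b_j)$ into
\begin{equation}
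c_j=(3a_j+4b_j)/5,\qquad e_j=(4a_j-3b_j)/5.
\end{equation}
It measures the parity $\pi_j\in\{0,1\}$ of the modes $e_j$, and discards them. It then applies $Z_j^{k_j}$, where $Z_j$ is the parity operator of the modes $c_j$. The output consists of the five qubits of $c_j$, the labels $x_{j-1}$ and $x_j$, and the bit
\begin{equation}
y_j:=\pi_j+k_j+k_{j+1}\pmod2.
\end{equation}
Its dimension is $32\cdot36\cdot2=2304$, and $\mathcal{N}$ is rational. The bits serve as a gauge field that absorbs the Jordan-Wigner strings, in the spirit of local fermion-to-qubit mappings~\cite{verstraete2005}.

For a positive-definite matrix $M$ on the sites of $\sP\sW\sF$, let subscripts denote principal submatrices, and define
\begin{equation}
G(M):=\ln\frac{\det M_{\sP\sW}\,\det M_{\sW\sF}}{\det M_{\sW}\,\det M}.
\end{equation}
From now on $Q$ is restricted to $\sP\sW\sF$, meaning that $v$ vanishes elsewhere.

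\begin{Lem}
\label{lem:entropy}
For $L,m\geq1$, with $\Ex$ the average over labels,
\begin{equation}
\label{eq:integral}
I(\sP;\sF|\sW)=\Ex\int_0^\infty\!\big[sG(Q+z)+G(1-sQ+z)\big]dz.
\end{equation}
\end{Lem}
\begin{proof}
Consider sites $0,\ldots,\ell-1$, whose outputs reveal the labels $x_{-1},\ldots,x_{\ell-1}$, and fix these labels. Order the modes along the chain. The pair states and rotations are parity-even and involve consecutive modes, so the fermionic and qubit descriptions of the circuit agree up to the parity measurements. The modes $c_0,\ldots,c_{\ell-1}$ thus have a Gaussian reduced state $\varrho$. Bond $j$ contributes $\Theta K_{x_j}\Theta=sQ_{x_j}$ to its correlation matrix, which is therefore the corresponding principal submatrix $\Gamma$ of $sQ$.

Let $\tau_\pi$ be the unnormalised state of the qubits of these modes, given the parity outcomes $\pi=(\pi_0,\ldots,\pi_{\ell-1})$. The overall state commutes with total parity, so $\tau_\pi$ commutes with $\prod_jZ_j$. For any bit string $\pi$, let $U_\pi:=\prod_jZ_j^{\pi_0+\cdots+\pi_{j-1}}$. In an even monomial in the $c_j$ and $c_j^\dagger$, the strings to the left of the block cancel. The strings through the discarded modes give a sign $(-1)^{\pi_0+\cdots+\pi_{j-1}}$ for each factor from site $j$, which is also the effect of conjugation by $U_\pi$. Odd monomials have zero expectation. Hence $\varrho=\sum_\pi U_\pi\tau_\pi U_\pi$.

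Given $\pi$, the string $y$ is uniformly distributed, and
\begin{equation}
\prod_jZ_j^{k_j}=\Big(\prod_jZ_j\Big)^{k_0}U_yU_\pi.
\end{equation}
The output is therefore $2^{-\ell}\sum_y\ket{y}\bra{y}\otimes U_y\varrho\,U_y$. Restoring the labels, and using the entropy of a Gaussian state~\cite{peschel2003},
\begin{equation}
S_\ell=(\ell+1)H(x_0)+\ell\ln2+\Ex\,\Tr[\eta(\Gamma)+\eta(1-\Gamma)],
\end{equation}
where $H$ is the Shannon entropy and $\eta(t)=-t\ln t$. As in the theory of strongly subadditive functions~\cite{audenaert2010}, we pass to determinants by writing
\begin{equation}
\eta(t)=\int_0^\infty\big[\ln(1+t/z)-t\ln(1+1/z)\big]dz.
\end{equation}
Terms that are affine in $\ell$ or linear in $\Tr\,\Gamma$ cancel from $I(\sP;\sF|\sW)$. What remains is the integral of $G(sQ+z)+G(1-sQ+z)$. Since $G$ is unchanged by rescaling its argument, Eq.~\eqref{eq:integral} follows.
\end{proof}

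\subsection{An auxiliary Gaussian field}

Let $M$ be either of the matrices in Eq.~\eqref{eq:integral}, and let $Y=(Y_j)$ be a centred real Gaussian vector with covariance $M^{-1}$. Since $M$ is block tridiagonal, $Y$ is a Markov chain with values in $\mathbb{R}^5$. For any vector $f$,
\begin{equation}
\label{eq:variance}
\Var(f\cdot Y)=\max_{v\neq0}\frac{(f\cdot v)^2}{M(v)}.
\end{equation}
For $i<j$, let $\kappa(i,j)$ be the largest correlation coefficient between a linear function of $Y_{\leq i}$ and a linear function of $Y_{\geq j}$. It does not increase when the gap is widened. Write $\kappa:=\kappa(-1,L)$.

\begin{Lem}
\label{lem:field}
(i) $\kappa^2\leq G(M)\leq-5\ln(1-\kappa^2)$.

(ii) $\kappa(i,k)\leq\kappa(i,j)\kappa(j,k)$ for $i<j<k$.

(iii) Suppose that for every $v$ there is a $\tilde v$ that equals $v$ on sites $\leq i$, vanishes on sites $\geq j$, and has $M(\tilde v)\leq\lambda M(v)$. Then $\kappa(i,j)^2\leq1-1/\lambda$.
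\end{Lem}
\begin{proof}
(i) With $\Sigma=M^{-1}$, Jacobi's identity for complementary minors gives
\begin{equation}
G(M)=\ln\frac{\det\Sigma_{\sP}\det\Sigma_{\sF}}{\det\Sigma_{\sP\sF}}=-\sum_i\ln(1-\kappa_i^2),
\end{equation}
where the $\kappa_i$ are the canonical correlations of $Y_{\sP}$ and $Y_{\sF}$. The largest is $\kappa$, and by the Markov property at most five are non-zero.

(ii) Conditioning a linear function of $Y_{\geq k}$ on $Y_{\leq j}$ multiplies its standard deviation by at most $\kappa(j,k)$, and leaves a linear function of $Y_j$. Now condition on $Y_{\leq i}$.

(iii) Let $f$ be supported on sites $\leq i$ and $f'$ on sites $\geq j$. Then $f\cdot v=(f+f')\cdot\tilde v$, so Eq.~\eqref{eq:variance} gives $\Var(f\cdot Y)\leq\lambda\Var((f+f')\cdot Y)$. Minimising over $f'$ gives the claim.
\end{proof}

A sharp cutoff satisfies (iii) with $j=i+1$ and $\lambda$ the condition number of $M$. Together with (ii), this gives $\kappa^2\leq(2+2z)^{-L-1}$ for $M=1-sQ+z$, and $\kappa^2\leq[6/(6+z)]^{L+1}$ for $M=Q+z$. Defining $\mathcal{J}:=\int_0^1G(Q+z)dz$, we deduce from (i) and Lemma~\ref{lem:entropy} that
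\begin{equation}
\label{eq:sandwich}
s\,\Ex\mathcal{J}\leq I(\sP;\sF|\sW)\leq s\,\Ex\mathcal{J}+C(6/7)^L.
\end{equation}
It remains to estimate $\mathcal{J}$. From here on, $M=Q+z$ with $0<z\leq1$.

\subsection{Upper bounds}

\emph{Every instance.} We use a gradual cutoff, as in standard resolvent decay estimates. Let $\chi$ fall linearly from $1$ at site $i$ to $0$ at site $i+\ell$, being constant elsewhere, and put $\tilde v=\chi v$. On bond $j$,
\begin{equation}
Q_{x_j}(\tilde v_j,\tilde v_{j+1})\leq2Q_{x_j}(v_j,v_{j+1})+6|v_{j+1}|^2/\ell^2.
\end{equation}
So Lemma~\ref{lem:field}(iii) holds with $\lambda=2+6/(\ell^2z)$.

For $z\leq4/L^2$, take $\ell=L$ to obtain $G(M)\leq5\ln[2+6/(L^2z)]$. For $4/L^2<z\leq1$, take $\ell=\lceil z^{-1/2}\rceil\leq L$, so that $\lambda\leq8$. We can apply (ii) over $\lfloor L/\ell\rfloor\geq\max(1,L\sqrt z/4)$ consecutive gaps, which gives $G(M)\leq40(7/8)^{L\sqrt z/4}$. Both bounds depend only on $L^2z$, and are integrable in this variable over their ranges. Hence, for all labels and all $m$,
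\begin{equation}
\label{eq:Jupper}
\mathcal{J}\leq C/L^2.
\end{equation}
With Eq.~\eqref{eq:sandwich}, this proves the upper bound in Eq.~\eqref{eq:power} for every instance.

\emph{Instances with a solution.} Let $w=w_1\cdots w_n$ be a solution. Suppose that bonds $t,\ldots,t+n+1$, lying between sites $-1$ and $L$, carry the labels $0,w_1,\ldots,w_n,0$. Given $v$, with $v_j=(\phi_j,u_j)$, let $\tilde v$ equal $v$ on sites $\leq t$ and vanish on sites $\geq t+n+2$. In between, set
\begin{equation}
\tilde v_{t+1+i}:=(0,\,-\phi_tA_{w_i}\cdots A_{w_1}\alpha),\qquad0\leq i\leq n.
\end{equation}
Bond $t$ then contributes $(\beta\cdot u_t)^2$ to $Q(\tilde v)$, which is no more than it contributes to $Q(v)$. The next $n$ bonds contribute nothing, and bond $t+n+1$ contributes $\phi_t^2\gamma(w)^2=0$. Thus $Q(\tilde v)\leq Q(v)$. Also $|\tilde v|^2\leq|v|^2+\frac43\phi_t^2\leq3|v|^2$. Lemma~\ref{lem:field}(iii) now gives
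\begin{equation}
\kappa(t,t+n+2)^2\leq2/3,
\end{equation}
uniformly in $z$.

Among the bonds $-1,\ldots,L-1$, mark out $\lfloor(L+1)/(n+2)\rfloor$ disjoint groups of $n+2$ consecutive bonds. Each group carries this pattern independently, with probability $\theta=(1-p)^2(p/5)^n$. If $\nu\geq1$ groups do so, then $\kappa^2\leq(2/3)^\nu$ and $G(M)\leq15(2/3)^\nu$. Using Eq.~\eqref{eq:Jupper} when $\nu=0$, we obtain
\begin{equation}
\Ex\mathcal{J}\leq C\,\Ex(2/3)^\nu=C(1-\theta/3)^{\lfloor(L+1)/(n+2)\rfloor}.
\end{equation}
This is independent of $m$ and $s$. By Eq.~\eqref{eq:sandwich}, $\xi$ has a finite upper bound independent of $s$.

\subsection{Lower bounds}

We use the familiar correspondence between Gaussian fields and resistor networks~\cite{lyons2016}. Let $\ell_t$ be the number of consecutive letters immediately following bond $t$, which is almost surely finite. If $x_t$ is a letter, assign bond $t$ the resistance $\Omega_t=1$. If it is a space, followed by the word $w$ of length $\ell=\ell_t$, assign it $\Omega_t=3/\gamma(w)^2$, which may be infinite. Put $\Omega:=\sum_{t=-1}^{L-1}\Omega_t$.

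For such a space, write $\delta=\phi_{t+1}-\phi_t$, and define the residuals $r_0=u_{t+1}-\delta\alpha$, $r_i=u_{t+1+i}-A_{w_i}u_{t+i}$ for $1\leq i\leq\ell$, and $r_*=\beta\cdot u_{t+\ell+1}$. Solving the recursion,
\begin{equation}
\delta\,\gamma(w)=r_*-\sum_{i=0}^\ell\beta\cdot A_{w_\ell}\cdots A_{w_{i+1}}r_i.
\end{equation}
Since $\|A_x\|\leq1/2$, the Cauchy-Schwarz inequality gives $\delta^2\leq\Omega_t(r_*^2+\sum_i|r_i|^2)$. The squared residuals are terms of $Q(v)$. Different spaces use different terms, and none uses the terms $(\phi_{j+1}-\phi_j)^2$ that belong to letters. Whenever $\Omega$ is finite, a second application of Cauchy-Schwarz therefore gives
\begin{equation}
(\phi_L-\phi_{-1})^2\leq\Omega\,Q(v).
\end{equation}
Let $X_j$ be the $\phi$-component of $Y_j$. By Eq.~\eqref{eq:variance}, $\Var(X_L-X_{-1})\leq\Omega$.

Next, take $u=0$ and let $\phi$ be a tent of height $1$ and half-width $\ell=\lceil z^{-1/2}\rceil$, centred at site $-1$. It is supported in $\sP\sW\sF$ if $z\geq m^{-2}$, and has $M(v)\leq2/\ell+2\ell z\leq6\sqrt z$. Thus $\Var(X_{-1})\geq1/(6\sqrt z)$, and
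\begin{equation}
1-\kappa^2\leq\frac{\Var(X_L-X_{-1})}{\Var(X_{-1})}\leq6\Omega\sqrt z.
\end{equation}
By Lemma~\ref{lem:field}(i), $G(M)\geq1/2$ for $m^{-2}\leq z\leq(12\Omega)^{-2}$. Letting $m\to\infty$ in Eq.~\eqref{eq:sandwich}, we arrive at
\begin{equation}
\label{eq:resistance}
I_L\geq\frac{s}{288}\,\Ex\,\Omega^{-2}.
\end{equation}

Let $n$ be the length of the shortest solution, with $n=\infty$ and $p^n=0$ if there is none. Let $\mathcal{E}$ be the event that $\ell_t<n$ for all $t=-1,\ldots,L-1$. On $\mathcal{E}$, Eq.~\eqref{eq:gamma} gives
\begin{equation}
\Omega\leq\bar\Omega:=48\sum_{t=-1}^{L-1}\Lambda^{2\ell_t}.
\end{equation}
Since $p\Lambda^2=1/2$, we have $\Ex\bar\Omega\leq96(L+1)$, and so $\bar\Omega\leq384(L+1)$ with probability at least $3/4$. If $(L+1)p^n\leq1/4$, then $\mathcal{E}$ also has probability at least $3/4$. Both events then occur together with probability at least $1/2$, and Eq.~\eqref{eq:resistance} yields $I_L\geq cs/L^2$. This proves (a), and the last statement of (b).

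Finally, let $n$ be finite and $L$ arbitrary. Each event $\ell_t<n$ has probability $1-p^n$, and is preserved when letters are changed to spaces. By Harris' inequality~\cite{harris1960}, monotone events of independent variables are positively correlated, so $\mathcal{E}$ has probability at least $(1-p^n)^{L+1}$. On $\mathcal{E}$ we have $\Omega\leq48\Lambda^{2n}(L+1)$. Equation~\eqref{eq:resistance} then gives $1/\xi\leq-\ln(1-p^n)\leq2p^n$, that is,
\begin{equation}
\label{eq:xilower}
\xi\geq p^{-n}/2\geq8^n/2.
\end{equation}
This completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:order}}
\label{app:order}

We again recall the statement.
\thmorder*
\begin{proof}
We write the machine as a hopping operator, following Feynman~\cite{feynman1986}. To keep different heads apart we mark tape cells with arrows, a standard device for cellular automata (see, e.g., Ref.~\cite{kari2008}).

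\emph{The generator.} A site has an orthonormal basis labelled by a marker and a tape symbol. The marker is $\ra$, $\la$, or a state $q$ of the machine; in the last case we call the site a head. Let $d$ be the dimension. Define a two-site operator $T$ as follows. For each instruction that takes state $q$ and symbol $a$ to $q'$ and $a'$, and for each tape symbol $b$, include the term
\begin{align}
&\ket{\ra a',\,q'b}\bra{qa,\,\la b}&&\text{if the head moves right,}\nonumber\\
&\ket{q'b,\,\la a'}\bra{\ra b,\,qa}&&\text{if the head moves left.}
\end{align}
The operator $J:=T+T^\dagger$ has non-negative integer entries. Every term changes both markers, so both partial traces of $J$ vanish. Let $1/\mu$ be one plus the sum of the entries of $J$, and set
\begin{equation}
\omega:=(\mathbb{I}-\mu J)/d^2.
\end{equation}
A Hermitian bipartite operator within Hilbert-Schmidt distance $1$ of the identity is separable~\cite{gurvits2002}. Hence $\omega$ is a separable state, with maximally-mixed marginals. Let $\mathcal{N}$ output one of its two inputs, chosen uniformly at random, and discard the other along with the choice. This generator is rational, and its block states are fully separable.

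\emph{The block states.} A pair survives intact when both of its sites select it, and any other output is maximally mixed. Bonds that share a site cannot both survive, whereas $k$ given disjoint bonds all survive with probability $4^{-k}$. For an interval $\mathsf{A}$ it follows that
\begin{equation}
\label{eq:matchings}
\rho_{\mathsf{A}}=d^{-|\mathsf{A}|}\sum_{\mathcal{S}}\prod_{e\in\mathcal{S}}\Big(-\frac\mu4J_e\Big),
\end{equation}
where $\mathcal{S}$ runs over sets of pairwise disjoint bonds in $\mathsf{A}$.

In a basis state, call a bond a wall unless its markers are of the form $\ra\ra$, $\ra q$, $q\la$, or $\la\la$. The walls divide $\mathsf{A}$ into zones. A zone either has the markers $\ra\cdots\ra\,q\,\la\cdots\la$, with a single head, or consists of identical arrows. The operator $J_e$ exchanges the marker patterns $q\la$ and $\ra q'$ on bond $e$, and annihilates all others. This moves no wall: Both before and after, the bond to the left of $e$ is a wall unless its left marker is $\ra$, and the bond to the right is a wall unless its right marker is $\la$.

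We may thus fix the zones. Two disjoint bonds in one zone have $J_eJ_{e'}=0$, since the zone has at most one head, and bonds in different zones are disjoint. With $J_Z$ the sum of $J_e$ over the bonds within a zone $Z$, Eq.~\eqref{eq:matchings} becomes a product of commuting factors,
\begin{equation}
\rho_{\mathsf{A}}=d^{-|\mathsf{A}|}\prod_Z\Big(\mathbb{I}-\frac\mu4J_Z\Big).
\end{equation}
The terms of $J_Z$ on even bonds act on mutually orthogonal subspaces, as do those on odd bonds. Hence $\|\mu J_Z/4\|\leq1/2$. So $\rho_{\mathsf{A}}$ has full rank, and
\begin{equation}
\label{eq:log}
-\ln\rho_{\mathsf{A}}=|\mathsf{A}|\ln d+\sum_Z\sum_{k\geq1}\frac{(\mu/4)^k}{k}J_Z^k.
\end{equation}

Applied to a basis state, the double sum runs over all non-empty walks of a single head that remain in $\mathsf{A}$. A walk of $k$ steps contributes its final basis state with the positive weight $(\mu/4)^k/k$, which does not depend on $\mathsf{A}$. Each of these is a walk of the machine. Conversely, every walk of the machine arises from a basis state consisting of one sufficiently long zone.

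\emph{The Markov order.} Define
\begin{equation}
\Delta:=\ln\rho_{\sP\sW}+\ln\rho_{\sW\sF}-\ln\rho_{\sW}-\ln\rho_{\sP\sW\sF},
\end{equation}
so that $I(\sP;\sF|\sW)=-\Tr(\rho_{\sP\sW\sF}\Delta)$. For a full-rank state, $I(\sP;\sF|\sW)=0$ if and only if $\Delta=0$~\cite{ruskai2002}. Substituting Eq.~\eqref{eq:log}, the constants cancel, as does every walk that avoids $\sP$ or avoids $\sF$. Thus $\Delta$ is the sum over the walks that visit both. Their weights are positive, so $\Delta=0$ exactly when there are none. Such a walk exists for some $m$ if and only if $N\geq L+2$. Hence $R_q=N-1$.

Any such walk has more than $L$ steps, and lies in the zone $Z$ that contains sites $-1$ and $0$. So $\Delta$ is bounded entrywise by $\sum_{k>L}(\mu J_Z/4)^k$, and $I_L\leq\sup_m\|\Delta\|\leq2^{-L}$.

\emph{The parent Hamiltonian.} If $N$ is finite, group the walks in Eq.~\eqref{eq:log} by the interval that they visit. Each group is an operator on at most $N$ consecutive sites, and is Hermitian because walks can be reversed. If $N$ is infinite, there are walks whose initial and final head positions are arbitrarily far apart. These give non-zero matrix elements of $\ln\rho_{\mathsf{A}}$ between basis states that differ at two arbitrarily distant sites, which no sum of terms of bounded range can have.
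\end{proof}

\end{document}
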